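# Multivariate generalized Pareto distributions with given bivariate marginals

Claude

*Autonomous unpublished manuscript*

Models for multivariate extremes are often specified and fitted pair by pair. We study which bivariate marginals a $d$-dimensional generalized Pareto (GP) distribution can have, and whether they determine a graphical model. For Hüsler–Reiss marginals with parameters $\Gamma_{ij}$, the standard construction requires $\Gamma$ to be a variogram. We show that for $d\ge4$ this condition is not necessary, however strong the dependence. The triangle inequality for $\sqrt{\Gamma_{ij}}$ is necessary, and every variogram matrix which satisfies it strictly is an interior point of the set of attainable matrices. The triangle inequality is also sufficient if it holds with a margin $C\sqrt{\log d}$, and this order is optimal. A dimension-free version gives stationary max-stable fields on $\mathbb Z^n$ with parameters $c\|i-j\|^\alpha$, for every norm, every $\alpha\in(0,2)$ and all large $c$. Finally, on a connected graph without triangles, extremal graphical models with positive continuous densities are determined by their clique marginals if and only if the graph is a tree.

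*Keywords:* Brown–Resnick process; extremal graphical model; generalized Pareto distribution; Hüsler–Reiss distribution; marginal problem; variogram

## 1. Introduction

The multivariate generalized Pareto (GP) distributions of Rootzén and Tajvidi (2006) describe a random vector given that at least one of its components is large. Section 4 of their paper points out that an ordinary marginal of a GP distribution is in general not GP. It introduces instead the *GP marginal*, which describes a subvector given that one of its own components is large. Thus different GP marginals refer to different conditioning events.

In high dimensions much of the statistical work is done with these marginals. Spatial models are fitted by pairwise likelihood (Padoan *et al.* 2010), and graphical models are assembled from their marginals on cliques (Engelke and Hitz 2020). This raises two questions:

- which systems of bivariate distributions are the GP marginals of one GP distribution;
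- whether a GP distribution which factorizes along a graph is determined by its GP marginals on the edges.

The theory of ordinary marginals suggests answers. If the differences $X_i-X_j$ of a random vector are normal with variances $\Gamma_{ij}$, then $\Gamma$ is a variogram matrix, whether or not the vector is normal. The analogue of the normal distribution for extremes is the distribution of Hüsler and Reiss (1989), which is also parameterized by variogram matrices. So are the Brown–Resnick processes of Kabluchko *et al.* (2009). One would therefore expect Hüsler–Reiss marginals to fit together only if their parameters form a variogram.

Similarly, under an integrability condition, an ordinary density which factorizes along a graph is determined by its clique marginals, for every graph (Dempster 1972; Csiszár 1975). For GP distributions the same is known for decomposable graphs (Engelke and Hitz 2020), and for all connected graphs within the Hüsler–Reiss family (Hentschel *et al.* 2025).

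The aim of this paper is to show that neither answer carries over to GP marginals, and to find conditions which replace them. For Hüsler–Reiss marginals the relevant condition is the triangle inequality. It is necessary, it is sufficient up to a margin of order $\sqrt{\log d}$, and a variogram lies on the boundary of the attainable set only if some triangle is degenerate. For the second question, uniqueness fails on every connected graph with a chordless cycle of length at least four.

Section 2 states the existence results. Section 3 gives consequences and examples, including stationary random fields. Graphical models are treated in Section 4, and the proofs are in Section 5.

The marginal problem for ordinary distributions goes back to Vorob'ev (1962) and Kellerer (1964). For extremes, the closest earlier work on general systems of pairs prescribes one number for each pair, the tail correlation; see Embrechts *et al.* (2016), Fiebig *et al.* (2017) and Janßen *et al.* (2023). Here the entire bivariate distributions are prescribed. We view a GP distribution as a statistical experiment in the sense of Le Cam (1986). The two necessary conditions below then follow from standard tools: Hellinger transforms, and the composition of Gaussian power functions as in Dong *et al.* (2022). To the best of our knowledge the sufficiency and non-uniqueness results are new.

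## 2. Compatible Hüsler–Reiss marginals

We begin with notation. Marginal scale and shape parameters play no role, so we use the standard Gumbel scale.

A *generator* is a measure $\mu$ on $[-\infty,\infty)^d$ with $\int e^{x_i}\,d\mu=1$ for every $i$. The extreme value distributions with standard Gumbel margins, and their GP distributions, are

$$G(\mathbf z)=\exp\Big\{-\int\max_i e^{x_i-z_i}\,\mu(d\mathbf x)\Big\},\qquad H(\mathbf z)=\frac{1}{-\log G(\mathbf 0)}\log\frac{G(\mathbf z)}{G(\mathbf z\wedge\mathbf 0)}.$$

Here $G$ and $H$ determine each other; see Rootzén *et al.* (2018). The GP marginal of $H$ on a set of coordinates is the GP distribution of the corresponding marginal of $G$. It is generated by the projection of $\mu$. Hence all our results hold equally for max-stable distributions and their ordinary marginals.

A generator defines $d$ probability measures

$$P_i(d\mathbf x)=e^{x_i}\mu(d\mathbf x).$$

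The GP marginal on $\{i,j\}$ determines, and is determined by, the law of $x_j-x_i$ under $P_i$. It is *Hüsler–Reiss* with parameter $\Gamma_{ij}>0$ if this law is $N(-\Gamma_{ij}/2,\Gamma_{ij})$. Small parameters mean strong dependence.

Throughout, $\Gamma$ is a symmetric matrix with zero diagonal and positive entries elsewhere, and

$$\ell_{ij}=\sqrt{\Gamma_{ij}}.$$

**Definition 2.1.** *The matrix $\Gamma$ is compatible if there is a $d$-dimensional GP distribution whose GP marginal on every pair $\{i,j\}$ is Hüsler–Reiss with parameter $\Gamma_{ij}$.*

We call $\Gamma$ a *variogram matrix* if $\Gamma_{ij}=|p_i-p_j|^2$ for points $p_1,\dots,p_d$ of a Euclidean space. Such matrices are compatible. A generator is the image of the standard normal distribution under the map

$$x_k(z)=\langle z,p_k\rangle-|p_k|^2/2,\qquad k=1,\dots,d. \tag{1}$$

**Theorem 2.1.** *Let $d\ge3$.*

(i) *If $\Gamma$ is compatible, then $\ell_{ik}\le\ell_{ij}+\ell_{jk}$ for all $i,j,k$, and the matrix $(e^{-t\Gamma_{ij}})$ is positive semidefinite for every $t\ge1/8$.*

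(ii) *A variogram matrix is an interior point of the set of compatible matrices if and only if $\ell_{ik}<\ell_{ij}+\ell_{jk}$ for all distinct $i,j,k$, that is, if and only if no three of the points $p_i$ are collinear.*

For $d=3$, compatibility is thus equivalent to the triangle inequality. For $d\ge4$, the boundary of the variogram cone contains all configurations of distinct points which lie in a space of dimension $d-2$. By (ii), compatibility continues across this boundary unless three points are collinear. This holds at every scale.

The next theorem does not start from a variogram at all.

**Theorem 2.2.** *There is an absolute constant $C\ge1$ with the following property. Let $d\ge3$, $\Delta\ge C$ and $\eta\in[0,1]$. Suppose that*

$$\ell_{ij}+\ell_{jk}-\ell_{ik}\ \ge\ \Delta+\eta\min(\ell_{ij},\ell_{jk})\qquad\text{for all distinct } i,j,k, \tag{2}$$

*and that*

$$\sum_{j\ne i}\exp\{-\Delta(\Delta+\eta\ell_{ij})/C\}\le1\qquad\text{for all } i. \tag{3}$$

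*Then $\Gamma$ is compatible.*

The constant given by the proof is large, and the proof of Theorem 2.1(ii) gives no bound on the size of the neighbourhood. We do not determine the exact boundary of the compatible set for $d\ge4$.

## 3. Consequences and examples

**Corollary 3.1.** *Let $d\ge3$.*

(i) *If $\ell_{ij}+\ell_{jk}-\ell_{ik}\ge C\sqrt{\log d}$ for all distinct $i,j,k$, then $\Gamma$ is compatible. For even $d\ge8$, the margin $\sqrt{\log(d/2)}$ is not sufficient.*

(ii) *If $\ell$ satisfies all triangle inequalities strictly, then $c\Gamma$ is compatible for all sufficiently large $c$.*

(iii) *The matrix $c\Gamma$ is compatible for arbitrarily small $c>0$ if and only if $\Gamma$ is a variogram matrix.*

So Euclidean geometry is forced only in the limit of complete dependence. As the dependence becomes weak, every finite metric space without degenerate triangles occurs.

Condition (3) does not involve the dimension. It therefore also yields random fields.

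**Corollary 3.2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$ and let $0<\alpha<2$. For all sufficiently large $c$ there is a stationary max-stable random field on $\mathbb Z^n$ whose bivariate distributions are Hüsler–Reiss with parameters $c\|i-j\|^\alpha$.*

**Example 3.1.** Take the norm $|h_1|+|h_2|$ on $\mathbb Z^2$ and $1<\alpha<2$. A variogram satisfies

$$\Gamma_{13}+\Gamma_{24}\le\Gamma_{12}+\Gamma_{23}+\Gamma_{34}+\Gamma_{41}.$$

On the corners of a unit square this would require $2\cdot2^\alpha\le4$. Hence the field of Corollary 3.2 has Hüsler–Reiss bivariate distributions which belong to no Brown–Resnick process.

**Example 3.2.** Take $d\ge4$ sites $s_i$ in the plane, no three collinear, and any $c>0$. By Theorem 2.1(ii), the matrix $(c|s_i-s_j|^\alpha)$ is compatible for all $\alpha$ in some interval $(2,\alpha_0)$.

None of these matrices is a variogram matrix. Otherwise the entrywise power $2/\alpha$ would be realized by affinely independent points (Schoenberg 1937), whereas the sites lie in a plane. Thus a pairwise fit with exponent above 2 need not be inconsistent with a joint max-stable distribution at the observed sites.

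## 4. Graphical models

Let $\mathcal G$ be a connected graph on $\{1,\dots,d\}$ with edge set $E$. Orient each edge $e$ from $e^-$ to $e^+$, and write $a_e(\mathbf x)=x_{e^+}-x_{e^-}$. We say that a GP distribution *factorizes along* $\mathcal G$ if it has a generator

$$\mu_\psi(d\mathbf x)=\prod_{e\in E}\psi_e(a_e(\mathbf x))\,d\mathbf x\quad\text{on the hyperplane }\{x_1=0\}, \tag{4}$$

where the $\psi_e$ are positive and continuous on $\mathbb R$. Its exponent measure then has the density $e^{-x_1}\prod_e\psi_e(a_e(\mathbf x))$. It is therefore an extremal graphical model on $\mathcal G$ in the sense of Engelke and Hitz (2020).

**Theorem 4.1.** *If $\mathcal G$ has a chordless cycle of length at least four, then there are two different GP distributions which factorize along $\mathcal G$ and have the same GP marginal on every edge.*

In a graph without triangles the maximal cliques are the edges, and a shortest cycle is chordless. On a tree, the model is an explicit product of its edge marginals (Engelke and Hitz 2020, Theorem 1). This gives the following characterization.

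**Corollary 4.2.** *On a connected graph without triangles, extremal graphical models with positive continuous densities are determined by their clique marginals if and only if the graph is a tree.*

In particular, uniqueness fails on the four-cycle and on rectangular grids.

It is instructive to see where the classical argument stops. If two ordinary factorizing densities $p,p'$ have the same edge marginals, then $\int(p-p')\log(p/p')$ is a sum of one vanishing term for each edge, so $p=p'$. For GP distributions the marginal on $e$ is a marginal of $P_{e^-}$, and this measure changes with the edge.

The failure is not caused by a lack of integrability. The proof first gives an example with compactly supported factors and a bounded density ratio. The examples are specially constructed, and they do not affect identifiability within the Hüsler–Reiss family.

## 5. Proofs

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put

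$$s_{ij}(\mathbf x)=\frac{x_j-x_i}{\ell_{ij}}+\frac{\ell_{ij}}2.$$

The marginal on $\{i,j\}$ is Hüsler–Reiss with parameter $\Gamma_{ij}$ exactly when $s_{ij}$ is standard normal under $P_i$. Note that

$$s_{ji}=\ell_{ij}-s_{ij},\qquad e^{x_j-x_i}\varphi(s_{ij})=\varphi(s_{ji}). \tag{5}$$

We shall often write $x_k=-r_k^2/2$ with $r_k\ge0$, and think of $r_k$ as the distance from site $k$ to an additional point. We say that the pair $k,l$ has *margin* $m>0$ if

$$|r_k-r_l|\le\ell_{kl}-m,\qquad r_k+r_l\ge\ell_{kl}+m.$$

**Lemma 5.1.** (i) *If $k,l$ has margin $m$, then $x_k=-(s_{kl}^2+h^2)/2$, where $h^2\ge m\min(r_k,r_l)/2$.*

(ii) *Suppose that under a measure $\mu$ the pair $(r_k,r_l)$ has a density bounded by $B$, has margin $m$, and satisfies $\min(r_k,r_l)\ge D$. Then under $e^{x_k}\mu$ the variable $s_{kl}$ has a density bounded by $\pi Be^{-mD/4}\varphi$.*

*Proof.* Put $\ell=\ell_{kl}$. There is a unique point $(t,h)$ with $h>0$ at distance $r_k$ from $(0,0)$ and $r_l$ from $(\ell,0)$, and $t=s_{kl}$. By Heron's formula,

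$$4\ell^2h^2=(r_k+r_l+\ell)(r_k+r_l-\ell)(\ell+r_k-r_l)(\ell-r_k+r_l).$$

Suppose $r_k\le r_l$; the other case is symmetric. The first factor is at least $2\ell$ and the last is at least $\ell$. The middle two are at least $m$ and add up to $2r_k$, so their product is at least $mr_k$. This proves (i).

The gradients of $r_k$ and $r_l$ with respect to $(t,h)$ are unit vectors. Hence the density of $(t,h)$ is also bounded by $B$. Multiply by $e^{-(t^2+h^2)/2}$ and integrate over $h\ge\sqrt{mD/2}$ to obtain (ii). □

**Proof of Theorem 2.1(i).** Let $\mu$ be a generator with the given marginals. After discarding the point $(-\infty,\dots,-\infty)$, it is carried by $\mathbb R^d$, and $dP_j/dP_i=e^{x_j-x_i}$.

The variable $s_{ij}$ is $N(0,1)$ under $P_i$ and $N(\ell_{ij},1)$ under $P_j$. The Neyman–Pearson lemma therefore gives

$$\Phi^{-1}(P_j(A))\le\Phi^{-1}(P_i(A))+\ell_{ij}$$

for every event $A$, with equality for $A=\{s_{ij}>0\}$. Applying this twice to $A=\{s_{ik}>0\}$ gives the triangle inequality.

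For real $\xi$, the Gram matrix in $L^2(\mu)$ of the functions $\exp\{(\frac12+\mathrm i\xi)x_k\}$ has entries $\exp\{-(\frac18+\frac{\xi^2}2)\Gamma_{kl}\}$. This gives the second assertion. □

**Proof of Theorem 2.1(ii).** Necessity follows from (i). For sufficiency, let $\Gamma_{kl}=|p_k-p_l|^2$, with $p_k\in\mathbb R^n$ and no three points collinear. Suppose that there are incompatible matrices $\Gamma^\nu\to\Gamma$. We produce a dual certificate of incompatibility for each of them and pass to the limit.

*Step 1: certificates.* Let $q^\nu_{kl}$ be the $N(-\Gamma^\nu_{kl}/2,\Gamma^\nu_{kl})$ density, and let $q_{kl}$ be its limit. For a family $\psi=(\psi_{kl})_{k<l}$ put

$$D_\psi(\mathbf x)=\sum_{k<l}e^{x_k}\psi_{kl}(x_l-x_k),\qquad I_\nu(\psi)=\sum_{k<l}\int\psi_{kl}\,q^\nu_{kl},\qquad \|\psi\|_\nu=I_\nu(|\psi|).$$

A *certificate* for $\Gamma^\nu$ is a family of continuous functions with $\|\psi\|_\nu<\infty$, $D_\psi\ge0$ and $I_\nu(\psi)<0$.

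Certificates exist, by the usual duality for marginal problems. Indeed, consider $\psi_{kl}(a)=f_{kl}(1,e^a)$, with $f_{kl}$ continuous and homogeneous of degree one on $[0,\infty)^2$. If none of these families were a certificate, then

$$\sum_{k<l} f_{kl}(y_k,y_l)\mapsto I_\nu(\psi)$$

would be a well-defined positive functional on a space of continuous functions on the unit simplex. This space contains the constants, so the functional would extend to a measure. The image of that measure under $\mathbf x=\log\mathbf y$ would be a generator for $\Gamma^\nu$.

Let $\mathcal N$ be the finite-dimensional space of families

$$\psi_{kl}(a)=c_{kl}+c_{lk}e^a,\qquad\text{where }\sum_{l\ne k}c_{kl}=0\text{ for every }k.$$

For these, $D_\psi=0$ and $I_\nu(\psi)=0$. We may therefore choose certificates $\psi^\nu$ with

$$\|\psi^\nu\|_\nu=\min_{\zeta\in\mathcal N}\|\psi^\nu-\zeta\|_\nu=1. \tag{6}$$

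*Step 2: a lower bound.* We claim that there are $K,\gamma>0$ such that, for large $\nu$, every certificate for $\Gamma^\nu$ satisfies

$$q^\nu_{ij}(a)\,\psi_{ij}(a)\ge-Ke^{-\gamma|a|}\,\|\psi\|_\nu. \tag{7}$$

In this step $\ell$ and $s_{kl}$ refer to $\Gamma^\nu$. Fix $\varepsilon>0$ such that $\ell_{ij}+\ell_{jk}-\ell_{ik}\ge3\varepsilon$ for all distinct indices and all large $\nu$. Then also $\ell_{ij}\ge3\varepsilon$.

Write $a=\ell_{ij}s-\ell_{ij}^2/2$, and set $x_i=-s^2/2$ and $x_j=-(\ell_{ij}-s)^2/2$. Choose the other coordinates at random, and take expectations in $D_\psi\ge0$. The term of the pair $i,j$ equals $\sqrt{2\pi}\,\ell_{ij}\,q^\nu_{ij}(a)\psi_{ij}(a)$. The expected absolute value of any other term is at most

$$\sqrt{2\pi}\,\|\psi\|_\nu\cdot\sup e^{x_k+s_{kl}^2/2}\cdot\sup(\text{density of }s_{kl}). \tag{8}$$

For $s$ in a bounded interval, take the other coordinates independent, with a fixed continuous density of compact support. Both suprema in (8) are then bounded.

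For $s$ large and negative, we have $r_i=|s|$ and $r_j=|s|+\ell_{ij}$. Take

$$r_k=|s|+\ell_{ik}-\varepsilon U_k,\qquad k\ne i,j,$$

with $U_k$ independent and uniform on $[1,2]$. Every pair other than $i,j$ has margin $\varepsilon$, and all $r_k\ge|s|$. By Lemma 5.1(i), the first supremum in (8) is at most $e^{-\varepsilon|s|/4}$. The second is bounded, since at least one of $r_k,r_l$ is random and $|\partial s_{kl}/\partial r_k|=r_k/\ell_{kl}$.

For $s$ large and positive, interchange $i$ and $j$. This proves (7).

*Step 3: vague convergence to zero implies convergence in norm.* Let $\zeta^\nu$ be certificates with bounded norms, and suppose that the measures $\zeta^\nu_{kl}(a)\,da$ tend vaguely to zero.

Fix $x_i=0$ and $x_j=a$. Average $D_{\zeta^\nu}\ge0$ over the other coordinates, again with a continuous density of compact support. All terms except $\zeta_{ij}^\nu(a)$ tend to zero. So the negative part of $\zeta^\nu_{ij}(a)$ tends to zero for every $a$.

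By (7) and dominated convergence, the negative parts tend to zero in norm. Since $I_\nu(\zeta^\nu)<0$, it follows that $\|\zeta^\nu\|_\nu\to0$.

*Step 4: the limit is trivial.* By (6), along a subsequence the $\psi^\nu_{kl}$ converge vaguely to signed Radon measures $\psi_{kl}$ with $\int q_{kl}\,d|\psi_{kl}|<\infty$. By (7), no negative mass escapes to infinity, and hence

$$\sum_{k<l}\int q_{kl}\,d\psi_{kl}\le0. \tag{9}$$

Let $\mathbf x(z)$ be the map (1), and let $\mathbf y\in\mathbb R^d$. Each difference $x_l(z)-x_k(z)$ is a non-constant affine function. Hence the functions $z\mapsto D_{\psi^\nu}(\mathbf x(z)+\mathbf y)$ converge vaguely to a measure $D^{\mathbf y}\ge0$ on $\mathbb R^n$, obtained by pulling back the $\psi_{kl}$. For every smooth $\chi$ with compact support, $\int\chi\,dD^{\mathbf y}$ is a smooth function of $\mathbf y$.

The integral of the standard normal density against $D^{\mathbf 0}$ is the left-hand side of (9). Therefore $D^{\mathbf 0}=0$. For $\chi\ge0$ the function $\int\chi\,dD^{\mathbf y}$ thus has a minimum at $\mathbf y=\mathbf 0$, and its first derivatives vanish there.

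For $k<l$, define the distributions

$$\theta_{kl}=\psi_{kl}-\psi_{kl}',\qquad \theta_{lk}(a)=e^a\psi_{kl}'(-a).$$

After division by $e^{x_k(z)}$, the vanishing of the derivative in $y_k$ reads

$$\sum_{l\ne k}\theta_{kl}\big(x_l(z)-x_k(z)\big)=0\quad\text{on }\mathbb R^n. \tag{10}$$

For fixed $k$, no two of the vectors $p_l-p_k$ are parallel. We use the classical argument for sums of ridge functions (Kagan *et al.* 1973). Fix $l$. For each $j\ne k,l$, differentiate (10) in a direction orthogonal to $p_j-p_k$ but not to $p_l-p_k$. This leaves $\theta_{kl}^{(d-2)}=0$, so every $\theta_{kl}$ is a polynomial.

The definitions give

$$\psi_{kl}(a)=\theta_{kl}(a)+e^a\theta_{lk}(-a),\qquad \theta_{kl}'(a)=e^a\theta_{lk}'(-a).$$

For polynomials, the second identity forces both sides to vanish. Hence the $\theta_{kl}$ are constants, and (10) shows that $\psi\in\mathcal N$.

Step 3, applied to $\psi^\nu-\psi$, now contradicts (6). □

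**Proof of Theorem 2.2.** The *profile* of a measure $\mu$ on $\mathbb R^d$ is the family $g=(g_{ij})_{i\ne j}$ such that $s_{ij}$ has density $\varphi g_{ij}$ under $e^{x_i}\mu$. We need a measure with profile 1.

Call a bounded family $g$ *consistent* if $g_{ji}(s)=g_{ij}(\ell_{ij}-s)$ and if $c_i=\int\varphi g_{ij}$ does not depend on $j$. By (5), bounded profiles are consistent. So is the constant family 1. We shall prove the following.

*Claim. If $g$ is consistent and $\frac12\le g\le\frac32$, then some measure has profile $g+f$ with $0\le f\le\frac14$.*

The theorem follows from the claim by successive approximation. Put $g^0=1$. Given a consistent $g^n$ with values in $[\frac34,1]$, choose $\mu_n$ with profile $2g^n-1+f^n$, and put $g^{n+1}=1-f^n$. Then $g^{n+1}$ is again consistent with values in $[\frac34,1]$, and $g^n$ is the average of $g^{n+1}$ and the profile of $\mu_n$. Hence $\sum_{n\ge0}2^{-n-1}\mu_n$ has profile 1.

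To prove the claim, put

$$w_{ij}=\Delta+\eta\ell_{ij},\qquad R_{ij}=w_{ij}/8,\qquad u=\Delta/16,$$

and $w_{ii}=0$. Adding two instances of (2) gives $\ell_{ij}\ge\Delta$. Thus, for distinct indices,

$$2u\le R_{ij}\le\ell_{ij}/4,\qquad|\ell_{ik}-\ell_{il}|\le\ell_{kl}-16u. \tag{11}$$

We use Lemma 5.1 with margin $u/2$, and write

$$\varepsilon_{ij}=\exp(-uw_{ij}/128),\qquad\sigma=\max_i\sum_{j\ne i}\varepsilon_{ij}.$$

If $C\ge4096$, then (3) gives $\sigma\le\exp(-C^2/4096)$. Below, $K$ denotes absolute constants which do not depend on $C$, and the $U_k$ are independent and uniform on $[0,1]$.

The measure is a sum of one piece for each pair and one for each site.

*Step 1: the piece of a pair $\{i,j\}$.* Give $s$ the measure $g_{ij}(s)\,ds/\sqrt{2\pi}$ on $(R_{ij},\ell_{ij}-R_{ij})$. Put $r_i=s$, $r_j=\ell_{ij}-s$ and

$$r_k=\min(r_i+\ell_{ik},\,r_j+\ell_{jk})-u+U_k,\qquad k\ne i,j.$$

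Then $s_{ij}=s$, so this piece contributes exactly $g_{ij}$ on $(R_{ij},\ell_{ij}-R_{ij})$.

For $k\ne i,j$, (2) and (11) give

$$-(\ell_{ik}-15u)\le r_k-r_i\le\ell_{ik}-u+1,\qquad r_i+r_k\ge\ell_{ik}+3u,$$

and the same holds with $j$ in place of $i$. For distinct $k,l$ outside $\{i,j\}$ they give

$$|r_k-r_l|\le\ell_{kl}-16u+1,\qquad r_k+r_l\ge\ell_{kl}+14u.$$

So every pair $\{k,l\}\ne\{i,j\}$ has margin $u/2$. Further, for all $k$,

$$r_k\ge\{w_{ij}+\min(w_{ik},w_{jk})\}/16.$$

The density of $(r_k,r_l)$ is at most 2. To see this, take $l\notin\{i,j\}$. Given the other variables, $r_l$ is uniform on an interval of length one. Given $U_k$, the map $s\mapsto r_k$ consists of at most two linear parts with slopes $\pm1$.

By Lemma 5.1(ii), the contribution of this piece to the profile of $k,l$ is at most

$$K\varepsilon_{ij}(\varepsilon_{ik}+\varepsilon_{il}+\varepsilon_{jk}+\varepsilon_{jl}). \tag{12}$$

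*Step 2: the piece of a site $i$.* For $k\ne i$, let $F_k$ be the distribution function with density $\varphi g_{ik}/c_i$. This density lies between $\varphi/3$ and $3\varphi$.

Give $z$ the measure $c_i\,dz/\sqrt{2\pi}$ on $\mathbb R$, and put $r_i=|z|$. Given $z$, let the $Z_k$ be independent standard normal variables conditioned to lie in $[\lfloor z\rfloor,\lfloor z\rfloor+1)$, and put $S_k=F_k^{-1}(\Phi(Z_k))$. After weighting by $e^{x_i}=e^{-z^2/2}$, the variable $S_k$ has density $\varphi g_{ik}$.

The odds of $\Phi(S_k)$ and of $\Phi(Z_k)$ differ by a factor of at most 9, and $\log\{\Phi/(1-\Phi)\}$ has derivative at least 1. Hence $|S_k-z|\le4$. It follows that the conditional density of $S_k$ given $z$ is at most $Ke^{5|z|}$.

Define

$$r_k=\begin{cases}\{(\ell_{ik}-z)^2+2\ell_{ik}(z-S_k)\}^{1/2},&S_k\le R_{ik},\\ \ell_{ik}-2R_{ik}+z+u+U_k,&S_k>R_{ik}.\end{cases}$$

In the first case $z\le\ell_{ik}/2$. The root is then well defined, $|r_k-(\ell_{ik}-z)|\le16$, and $s_{ik}=S_k$. This case therefore contributes exactly $g_{ik}$ on $(-\infty,R_{ik}]$.

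In the second case $r_i=z>R_{ik}-4\ge w_{ik}/16$, and

$$0\le r_k-r_i\le\ell_{ik}-3u+1,\qquad r_i+r_k\ge\ell_{ik}+u-8.$$

The density of $(r_i,r_k)$ is at most 1. So this case contributes at most $K\varepsilon_{ik}$ to the profile of $i,k$.

It remains to consider pairs $k,l$ different from $i$. Put

$$M_k=\max(\ell_{ik}-z,\ \ell_{ik}-2R_{ik}+z).$$

In both cases $M_k-24\le r_k\le M_k+u+16$. Since $\ell_{ik}-2R_{ik}=(1-\eta/4)\ell_{ik}-\Delta/4$, we have

$$|M_k-M_l|\le|\ell_{ik}-\ell_{il}|\le\ell_{kl}-16u.$$

By (2),

$$M_k+M_l\ge\ell_{ik}+\ell_{il}-2\min(R_{ik},R_{il})\ge\ell_{kl}+12u.$$

Thus the pair has margin $u/2$. Also $M_k\ge|z|+\ell_{ik}/2$, so $r_k\ge|z|+w_{ik}/16$.

Given $z$, the variables $r_k$ and $r_l$ are independent. Each has a density bounded by $Ke^{6|z|}$, because $|dS_k/dr_k|=r_k/\ell_{ik}\le2+|z|$ in the first case. Apply Lemma 5.1(ii) for each $z$ and integrate. The contribution to the profile of $k,l$ is at most

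$$K(\varepsilon_{ik}+\varepsilon_{il})\int e^{12|z|-u|z|/8}\,dz\le K(\varepsilon_{ik}+\varepsilon_{il}). \tag{13}$$

*Step 3: summation.* Fix $k,l$. The exact contributions of the site $k$, the pair $\{k,l\}$ and the site $l$ give $g_{kl}$ on

$$(-\infty,R_{kl}],\qquad(R_{kl},\ell_{kl}-R_{kl}),\qquad[\ell_{kl}-R_{kl},\infty),$$

respectively. By (12), (13) and the bound for the second case in Step 2, all other contributions add up to at most $K\sigma(1+\sigma)$. This is less than $\frac14$ if $C$ is large enough. □

**Proof of Corollary 3.1.** Taking $\eta=0$ and $\Delta=C\sqrt{\log d}$ in Theorem 2.2 gives the first part of (i), and hence (ii).

For the second part of (i), split the indices into two groups of size $n=d/2\ge4$. Put $\ell_{ij}=3\sqrt{\log n}$ within groups and $\ell_{ij}=2\sqrt{\log n}$ between groups. The triangle inequalities hold with margin $\sqrt{\log n}$. The vector which is $1$ on one group and $-1$ on the other is an eigenvector of $(e^{-\Gamma_{ij}/8})$, with eigenvalue

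$$1+(n-1)n^{-9/8}-n^{1/2}<0.$$

So $\Gamma$ is not compatible, by Theorem 2.1(i).

If $c\Gamma$ is compatible for arbitrarily small $c$, then $(e^{-t\Gamma_{ij}})$ is positive semidefinite for all $t>0$. This characterizes variogram matrices (Schoenberg 1938). The converse follows from (1), which proves (iii). □

**Proof of Corollary 3.2.** Put $\beta=\alpha/2$. By concavity,

$$a^\beta+b^\beta-(a+b)^\beta\ge(2-2^\beta)\min(a,b)^\beta.$$

So $\ell_{ij}=\sqrt c\,\|i-j\|^\beta$ satisfies (2) with $\eta=1-2^{\beta-1}$ and $\Delta=\eta\min_{i\ne j}\ell_{ij}$. For large $c$ we have $\Delta\ge C$, and (3) holds with the sum taken over the whole lattice. Thus every finite set of sites has a generator with the required marginals.

Consider the functions $L$ of finitely supported non-negative vectors $\mathbf y$ which, on each finite set of sites, have the form

$$L(\mathbf y)=\int\max_i y_ie^{x_i}\,d\mu$$

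for such a generator $\mu$. They form a convex set. On a finite set of sites this form is preserved under pointwise limits, since generators may be represented by measures on the unit simplex. Also $0\le L(\mathbf y)\le\sum_i y_i$. So the set is compact for pointwise convergence, and it is non-empty by the finite intersection property.

The lattice shifts act on this set as commuting continuous affine maps. By the Markov–Kakutani theorem they have a common fixed point $L$. The distribution functions $\exp\{-L(e^{-\mathbf z})\}$ are consistent and define the required field. □

**Proof of Theorem 4.1.** The idea is to embed a finite system of equations with two solutions into the map from factors to marginals.

*Step 1: the marginal map.* Let $\kappa\in\mathbb R$. For continuous factors $\psi$, at first with compact supports, let $m_e(\psi)$ be the density of $a_e$ under $\exp(\kappa x_{e^-})\mu_\psi$. Then

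$$m_e(\psi)=\psi_eJ_e(\psi),$$

where $J_e$ is a continuous function which depends multilinearly on the other factors. For non-negative factors, $J_e(a)>0$ exactly when there is an $\mathbf x$ with $a_e(\mathbf x)=a$ at which all the other factors are positive.

It is enough to find $\kappa>0$ and everywhere positive continuous families $\psi,\psi'$ such that $\mu_\psi\ne\mu_{\psi'}$, the masses $\int e^{\kappa x_i}d\mu_\psi$ are finite, and $m(\psi)=m(\psi')$. These masses are then the same for both families. Multiplying the coordinates by $\kappa$, translating them and normalizing gives two generators as required.

Let $U=(U_e)$ be a family of non-empty bounded open sets. Let $\mathcal B(U)$ be the Banach space of continuous families such that $\psi_e$ vanishes outside $U_e$. The polynomial map $m$ takes $\mathcal B(U)$ into the subspace $\mathcal B_0(U)$ defined by the following conditions: for each vertex $i$, the numbers

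$$\int m_e\quad(e^-=i),\qquad\int e^{\kappa a}m_e(a)\,da\quad(e^+=i)$$

all coincide. For $\kappa\ne0$ this subspace has codimension $N=2|E|-d$.

If $J_e>0$ on $\overline U_e$ for all $e$, then the derivative $Dm$ is multiplication by $J$ plus a compact integral operator. It is thus Fredholm of index zero. Call $\psi\in\mathcal B(U)$ *regular* if

- $\psi_e>0$ on $U_e$ and $J_e>0$ on $\overline U_e$, for all $e$;
- $\dim\ker Dm(\psi)\le N$.

If $\kappa\neq0$ and $\psi$ is regular, then $Dm(\psi)$ maps onto $\mathcal B_0(U)$.

*Step 2: enlarging the supports.* Suppose that $0<\kappa<2$ and that every $U_e$ contains $(-r,r)$. Suppose further that $\psi,\psi'\in\mathcal B(U)$ are positive on $U$, that $\psi'$ is regular, and that

$$m(\psi)=m(\psi'),\qquad\mu_\psi\ne\mu_{\psi'}. \tag{14}$$

We show that the theorem follows.

Give the endpoints of $e$ the values $\pm t$, where $|t|<r$, and give all other vertices the value zero. This shows that $J_e>0$ on $(-2r,2r)$. Put $U_e'=U_e\cup(-3r/2,3r/2)$.

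Outside $U_e$, the component $e$ of $Dm(\psi')\zeta$ equals $J_e\zeta_e$. So the kernel in $\mathcal B(U')$ is the same as in $\mathcal B(U)$, and $Dm(\psi')$ maps $\mathcal B(U')$ onto $\mathcal B_0(U')$.

Add to $\psi$ a small element of $\mathcal B(U')$ which is positive on $U'$. By the implicit function theorem, a small change of $\psi'$ restores (14). The new $\psi'_e=m_e/J_e$ is positive on $U'_e$. It is regular, since the dimension of the kernel cannot increase under a small perturbation.

Repeat this indefinitely. Choose the changes summable in the norm $\sup_a e^{3|a|}|\psi_e(a)|$, and so small that the two joint densities stay apart at one fixed point. The limits are continuous, have finite masses, and satisfy (14) by dominated convergence. The limit $\psi$ is positive everywhere, because $\psi$ increases at each stage. Hence $m(\psi)$ is positive everywhere, and so is $\psi'$.

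It remains to construct one pair as in (14).

*Step 3: a regular background.* Orient the chordless cycle cyclically, and let $n$ be its length. Choose four of its edges $e_1,\dots,e_4$ in cyclic order, with indices taken modulo 4, and call them *special*. Call the other edges of the cycle *short*, and all remaining edges *outer*. Removing the special edges cuts the cycle into four arcs.

Let $\mathcal D=\{0,\pm\frac12,\pm\frac14,\dots\}$. The set $\mathbb Z+\mathcal D+\mathcal D+\mathcal D+\mathcal D$ is closed and consists of dyadic rationals. Choose $\varepsilon>0$ such that its distance from $\mathbb Z\pm\frac13$ exceeds $10\varepsilon$. For a positive integer $L$, define $U^0_e$ to be

- the $\varepsilon$-neighbourhood of $\{-L,\dots,L\}+\mathcal D$, if $e$ is special;
- the interval $(-\varepsilon/2n,\varepsilon/2n)$, if $e$ is short;
- the interval $(-10L,10L)$, if $e$ is outer.

We claim that any $b\in\mathcal B(U^0)$ which is positive on $U^0$ is regular for all $\kappa$ outside a discrete set.

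Attach to each edge $e$ two sets of vertices. If $e$ is special, they are the two arcs which it joins. Otherwise they are its two endpoints, and for an outer edge the first is chosen off the cycle. Since the cycle has no chords, this is possible, and $e$ is the only edge between the two sets.

Give the first set the value $\pm a$, the second the value $\pm a'$, and all other vertices the value zero, with signs such that $a_e=a+a'$. If $a\in U_e^0$ and $a'$ is small, then every other edge has its value in its own set $U^0$. For special $e$ this holds for all $a,a'\in U_e^0$. In particular $J_e>0$ on $\overline{U^0_e}$.

Now let $\kappa=0$. An element of the kernel has the form $(b_e\delta_e)$, with $\delta_e$ bounded and continuous. The signed measure $\sum_f\delta_f(a_f)\,\mu_b$ then has zero image under every $a_e$. Integrating $\delta_e$ and summing over $e$ gives

$$\int\Big(\sum_e\delta_e(a_e)\Big)^2d\mu_b=0.$$

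So the sum vanishes wherever the density of $\mu_b$ is positive. Taking a mixed difference over the configurations just described gives

$$\delta_e(a+a')-\delta_e(a)-\delta_e(a')+\delta_e(0)=0,$$

for $a,a'$ as above with $a+a'\in U_e^0$.

After subtraction of an affine function, $\delta_e$ therefore vanishes near zero and is locally constant. If $U_e^0$ is an interval, it vanishes identically. If $e$ is special, the identity shows in turn that it vanishes on $\mathcal D$, by doubling, then on $\{-L,\dots,L\}$, and then on their sum. So it again vanishes on $U_e^0$.

Thus all the original $\delta_e$ are affine, and $\sum_e\delta_e(a_e)\equiv0$. Since $\mathcal G$ is connected, such families form a space of dimension $2|E|-d=N$.

Finally, $Dm(b)$ is an analytic family of Fredholm operators in $\kappa$. The dimension of the kernel of such a family equals its minimum outside a discrete set (Gohberg *et al.* 1990, Section XI.8). This proves the claim.

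*Step 4: a system with two solutions.* Let $\chi(t)=(1-|t|)_+$. Consider families $v=(v_{k\tau})$ of eight functions in $C[-1,1]$, where $k$ is taken modulo 4 and $\tau=\pm$. Write $\bar v_{k\tau}=\int\chi v_{k\tau}$, and put

$$Q(v)_{k\tau}=v_{k\tau}\Big(\bar v_{k-1,-\tau}\,\bar v_{k-2,-\tau}+\tfrac27\,\bar v_{k-1,\tau}\,\bar v_{k-2,\tau}\Big).$$

The equation $Q(v)\equiv30/7$ has the two constant solutions

$$v^*_{k+}=2,\quad v^*_{k-}=1,\qquad\text{and}\qquad v^0\equiv(10/3)^{1/3}.$$

The derivative $DQ(v^0)$ is invertible. Up to a positive factor, it is the identity on families with $\bar v=0$. On constant families its eigenvalues, up to the same factor, are

$$1+\rho(\omega+\omega^2),\qquad\rho\in\{1,-\tfrac59\},\quad\omega^4=1,$$

and none of them is zero.

Fix a small ball around $v^0$. Every map which is sufficiently $C^1$-close to $Q$ on this ball attains every value sufficiently close to $30/7$, at a point of the ball where its derivative is invertible.

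*Step 5: embedding the system.* Let $A$ be a large integer. Let $\alpha_{k\tau}$ be the eight numbers $\frac13+2^pA$, $p=1,\dots,8$, in any order, and take $L=2^{10}A$.

A *triple* $T$ is a set of three labels $(k,\tau)$ with different $k$. The sums $\alpha_T=\sum_T\alpha_{k\tau}$ are distinct integers. Choose a background $b$ whose factor on the special edge missing from $T$ equals a constant $\beta_T>0$ within distance $\varepsilon/2$ of $-\alpha_T$, for every $T$.

Let $k$ be an index occurring in $T$. Remove from $\exp(\kappa x_{e_k^-})\mu_b$ the factors of the three special edges of $T$. Let $W_T(k)$ be the resulting joint density of their differences $a_e$, evaluated at the three values $\alpha$ given by $T$. This number is positive and proportional to $\beta_T$, and it does not otherwise depend on the special factors.

The indices of $T$ are $k-2,k-1,k$ for a unique $k$. In the integrals which define $W_T$, the coordinate $x_{e_k^-}$ exceeds both $x_{e_{k-1}^-}$ and $x_{e_{k-2}^-}$ by at least $A$. For $\kappa=1$, therefore,

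$$W_T(k-1),\ W_T(k-2)\le e^{-A}W_T(k). \tag{15}$$

Inequality (15) is the point at which GP marginals differ from ordinary ones. Choose $\beta_T$ so that, for $\kappa=1$,

$$W_T(k)=\begin{cases}1,&\text{if the signs at }k-2,k-1,k\text{ are }-\tau,-\tau,\tau,\\ 2/7,&\text{if the three signs agree},\\ e^{-A},&\text{otherwise}.\end{cases}$$

Then the map

$$\widetilde Q(v)_{k\tau}=v_{k\tau}\sum_{T\ni(k,\tau)}W_T(k)\prod_{(j,\tau')\in T,\ j\ne k}\bar v_{j\tau'}$$

differs from $Q$ by $O(e^{-A})$, in $C^1$ on bounded sets. Fix $A$ large. Then use Step 3 to fix $\kappa$ such that $b$ is regular, and so close to 1 that $\widetilde Q$ is still as close to $Q$ as Step 4 requires.

Let $0<\theta<\varepsilon$. For $b'\in\mathcal B(U^0)$, let $\psi[b',v]$ be obtained from $b'$ by adding to the factor of each $e_k$ the two bumps

$$(\chi v_{k\tau})\big((a-\alpha_{k\tau})/\theta\big),\qquad\tau=\pm.$$

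Let $U$ consist of $U^0$ and the eight open intervals which carry the bumps. These intervals are at positive distance from $U^0$. Put $\psi=\psi[b,v^*]$. We seek $\psi'=\psi[b',v]$ with $b'$ near $b$ and $v$ near $v^0$.

The differences $a_e$ add up to zero around the cycle. By the choice of $\varepsilon$, a configuration with all $a_e\in\overline U_e$ therefore uses either no bump or exactly three. Once one edge value is fixed, at least two of the three bump coordinates remain to be integrated. This has two consequences as $\theta\to0$, uniformly for bounded $b'$ and $v$.

(a) On $U^0$ we have $m(\psi[b',v])=m(b')+O(\theta^2)$, and the same bound holds for derivatives.

(b) The functions

$$F_\theta(b',v)_{k\tau}(t)=\theta^{-2}\,v_{k\tau}(t)\,J_{e_k}(\psi[b',v])(\alpha_{k\tau}+\theta t)$$

define polynomial maps which are bounded together with their derivatives. Moreover $F_\theta(b,\cdot)\to\widetilde Q$ in $C^1$, by the uniform continuity of $b$.

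Let $\Pi$ be a bounded projection of $\mathcal B(U^0)$ onto $\mathcal B_0(U^0)$, and let $Y$ be a closed complement of $\ker Dm(b)$. By (a) and the regularity of $b$, the equation

$$\Pi\big[\{m(\psi[b',v])-m(\psi)\}|_{U^0}\big]=0 \tag{16}$$

has a solution $b'=b'(v)\in b+Y$. Both $b'(v)-b$ and its derivative are $O(\theta^2)$.

By (b) and Step 4, for small $\theta$ the equation

$$F_\theta(b'(v),v)=F_\theta(b,v^*) \tag{17}$$

has a solution $v$ near $v^0$, at which the left-hand side has an invertible derivative. Put $\psi'=\psi[b'(v),v]$.

Equation (17) says that $m(\psi')-m(\psi)$ vanishes on the bumps. This difference lies in $\mathcal B_0(U)$, and hence in $\mathcal B_0(U^0)$. By (16) it is zero.

For small $\theta$, both $J_e(\psi)$ and $J_e(\psi')$ are positive on $\overline U_e$. Hence the ratio $\psi'_e/\psi_e=J_e(\psi)/J_e(\psi')$ is bounded away from zero and infinity. In particular $\psi'$ is positive on $U$.

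To check regularity, note that an element of $\ker Dm(\psi')$ is $\psi'$ times a continuous family on $\overline U$. It is therefore a variation of $(b',v)$. If its $b'$-part lies in $Y$, then it vanishes, by the invertibility in (16) and (17). So the kernel has dimension at most $N$.

Finally, consider a configuration which uses the centres of three bumps with $\tau=+$. There the ratio of the densities of $\mu_{\psi'}$ and $\mu_\psi$ is close to $(10/3)/8$. Thus (14) holds, and Step 2 completes the proof. □
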